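# Lower-Value Lotteries under Belief Disagreement: An Exact Threshold for Any Number of Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller auctions one object to buyers who have i.i.d. private values and share a mistaken belief about their rivals. Participation is statewise and subsidies are capped. For beliefs that overweight the highest value, Lu and Zhang (2026a) identify the optimal auction with three values under sufficient score and capacity conditions. For the same beliefs, we allow any finite number $n\ge3$ of values and remove those conditions. Every such economy with $m\ge2$ buyers has a single critical belief strength, located by an explicit inequality. Below it, no optimal auction lets a lower report beat a top report. Above it, every optimal auction does. Necessary and sufficient price conditions describe all optima, and optimal interim service has a closed form when beliefs are strong enough or buyers numerous enough. For $n\ge4$, the supremum of the revenue ratio with and without these lotteries is exactly $n-2+1/m$. For an arbitrary common belief that treats rivals as i.i.d., optimal revenue is #P-hard to compute but admits a fully polynomial approximation scheme. The problem is solvable exactly in polynomial time when the number of distinct per-value likelihood ratios is bounded. All results concern revenue at the truthful equilibrium.

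## 1. Introduction

A seller can deliver information rent cheaply in states that buyers consider more likely than they are. If losers cannot be paid, she can use such a state only by letting the buyer win there. When the overweighted states contain a high-value rival, she must therefore take the object away from that rival. This paper determines exactly when that is worthwhile.

Take two buyers whose values are \$30, \$24, \$18, or \$12 with equal probability, and require nonnegative payments. Each buyer gives the \$30 value three times its true weight. The best reserve is \$18 and, with optimized payments, earns \$21.88. The optimal auction earns \$22.56. Against a \$30 report, it hands the object free of charge to a \$24 report with probability $13/72$ and to an \$18 report with probability $1/18$. All other winners pay their values, except that a tie at \$30 is priced at \$9.17. The lotteries make rent cheap enough that the seller also serves the \$12 type, so allocated surplus rises from \$24.00 to \$24.53.

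Now vary the weight on the top value. Lotteries appear once it exceeds $8/5$. At first they grow gradually, constrained by the capacity that the top type's own rent requires. The lowest type is admitted only when the weight reaches $5/2$.

The allocation theorems of Lu and Zhang (2026a, Theorems 2 and 3) do not reach this economy. They assume three values, ordered positive scores, and capacity inequalities. The authors note that their threshold applies only inside that region and that intermediate lotteries can be optimal outside it. Two design questions follow. Is there one transition over all belief strengths? What is the optimal auction for a general value distribution?

Our first contribution answers both questions for beliefs that overweight the top value. Theorem 1 gives a necessary and sufficient test for a lottery against top reports to raise revenue, and shows that the test switches exactly once as beliefs strengthen. It needs no regularity, score, or capacity assumption. Theorem 2 characterizes every optimum, including those with pooling, exclusion, or intermediate lotteries. Corollary 1 gives a closed form, with exact optimality conditions, for the regime in which all values are served and all lower-type rent is paid by lottery. Proposition 2 gives the sharp bound on the revenue ratio for $n\ge4$.

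Our second contribution concerns arbitrary common beliefs under which rivals are i.i.d. Theorem 3 gives an exact algorithm that is polynomial in $m$ and $n$ jointly when the values have a bounded number of likelihood ratios. Without that restriction, it gives an approximation scheme and proves exact computation #P-hard.

**Outline.** Section 2 discusses earlier work and Section 3 states the model. Section 4 treats shared-top beliefs, and Section 5 treats other common beliefs. Section 6 solves the opening example at every belief strength. Proofs are in the appendix.

## 2. Related Literature

The model is due to Lu and Zhang (2026a), as are the view of allocation as rent capacity and the fractional-knapsack description of rent delivery. Their companion paper optimizes payments at a fixed allocation (Lu and Zhang 2026b). Beyond three values, the first paper provides an exact linear program and its dual. Both are indexed by the $\binom{m+n-2}{n-1}$ rival configurations. Table 1 compares the results.

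**Table 1. Comparison with Lu and Zhang (2026a)**

| Design question | Lu and Zhang (2026a) | This paper |
|---|---|---|
| When does a lottery pay under shared-top beliefs? | Thresholds for $n=3$ under conditions (ST) or (TC) | Exact test and one global threshold for all $n\ge3$ |
| Which lottery is optimal? | One explicit lottery for $n=3$, under sufficient conditions | All optima by a price recursion, and an explicit full lottery for all $n\ge3$ |
| How large is the gain? | Formulas for $n=3$ and an additive bound | Sharp ratio $n-2+1/m$ for $n\ge4$ |
| Computation under common independent beliefs | Polynomial when $m$ or $n$ is fixed | Polynomial in both for boundedly many likelihood ratios; approximation scheme and #P-hardness in general |

Several tools are standard. Ironing is due to Myerson (1981). Feasibility of interim allocations goes back to Border (1991), and we use the flow approach of Che et al. (2013). Filling sinks in priority order follows Megiddo (1974). Optimizing over reduced forms and implementing them by random priority orders follows Alaei et al. (2012) and Cai et al. (2012). Here a single reduced form is not enough, because the cost of rent varies across profiles.

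Gopalan et al. (2015) show that exact optimal revenue can be #P-hard in simple environments. Our reduction uses a standard digit encoding of subset sum, which Liu et al. (2026) also use for multi-item auctions with i.i.d. values.

**Notation.** Write $[a]_+=\max\{a,0\}$, $\mathcal N=\{1,\dots,n\}$, and $q_J=\sum_{j\in J}q_j$. Empty sums are zero and $0^0=1$.

## 3. Environment and Design Problems

A seller with zero value faces $m\ge2$ risk-neutral buyers. Values are drawn independently from $T_1>\dots>T_n>0$, $n\ge3$, with probabilities $q_j>0$. Type 1 is the *top* type and the others are *ordinary*. Let $\omega_j$ be the probability that the highest value is $T_j$, and let $S=\sum_j\omega_jT_j$.

Every buyer regards rivals as i.i.d. with probabilities proportional to weights $\pi_j>0$. We leave $\pi$ unnormalized, which scales all perceived quantities by one constant. A profile $s\in\mathcal N^m$ has *mass* $\pi(s)=\prod_i\pi_{s_i}$ and probability $q(s)=\prod_iq_{s_i}$. Its *unit cost* is $w(s)=q(s)/\pi(s)$.

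**Mechanisms, participation, and revenue.** Fix a subsidy cap $\varsigma\ge0$. A report $T_j$ that wins with probability $p$ at a profile must pay between $-\varsigma p$ and $T_jp$ there. Truthful anonymous direct mechanisms attain the largest equilibrium revenue under these restrictions (Lu and Zhang 2026a, Lemma 1). We denote that revenue by $\mathcal R^*$. As in their allocation theorems, other equilibria are not ruled out.

Put $B_j=T_j+\varsigma$ and $d_j=T_{j-1}-T_j$. Every permitted payment is a mixture of *paid service* at price $T_j$ and *free service* at price $-\varsigma$. A mechanism is therefore described by numbers
$$0\le g_j(s)\le z_j(s),\qquad \sum_jz_j(s)\le1,\qquad z_j(s)=0\ \text{ if } j \text{ is absent from } s.$$
Here $z_j(s)$ is the total winning probability of the reports $T_j$, shared equally, and $g_j(s)$ is its free part. Perceived service, perceived rent, and revenue are
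$$P_j=\frac{\sum_s\pi(s)z_j(s)}{m\pi_j},\qquad U_j=\frac{B_j\sum_s\pi(s)g_j(s)}{m\pi_j},\qquad \sum_{s,j}q(s)\{T_jz_j(s)-B_jg_j(s)\}.$$
Averaging over permutations of $s$ preserves all three, so anonymity need not be checked.

Truthfulness means $U_j-U_h\ge(T_j-T_h)P_h$ for all $j,h$. It implies
$$P_1\ge\dots\ge P_n,\qquad U_j\ge\sum_{h>j}d_hP_h. \tag{1}$$
Conversely, (1) with equality in the rent floors implies truthfulness (Lu and Zhang 2026a, Theorem 1 and its proof). Scaling down $g_j$ when its floor is slack raises revenue. Optimal mechanisms are thus exactly the revenue maximizers subject to (1), and their floors bind. We set $P_{n+1}=0$.

**Beliefs and benchmark.** *Shared-top beliefs* of strength $\beta>1$ have $\pi_1=\beta q_1$ and $\pi_j=q_j$ for $j\ge2$. A mechanism *uses a lottery* if an ordinary report wins with positive probability at some profile containing a top report. Let $\mathcal R^0$ be the optimal revenue without a lottery. This benchmark includes every reserve rule with optimized payments. It also allows pooling and partial sale among ordinary types.

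## 4. Optimal Allocation under Shared-Top Beliefs

Beliefs are shared-top throughout this section. Write $Q_r=q_2+\dots+q_r$ and $Q=Q_n$. *Tier $h$* consists of the profiles with exactly $h$ top reports. Its unit cost is $\beta^{-h}$.

### 4.1. Free Service and Its Delivery Cost

**Lemma 1 (Lottery wins are free).** *At every profile containing a top report, every optimal mechanism allocates the object with probability one and gives ordinary reports only free service.*

For $j\ge2$, write $P_j=x_j+y_j$, where $x_j$ is service in tier 0 and $y_j$ is lottery service. Let $y_1=U_1/B_1$ be the top type's free service. A *delivery* of $y$ assigns free service of mass $m\pi_jy_j$ to each type $j$ within tiers $1,\dots,m$. Its cost is the probability of that service.

The profiles in tiers $\ell,\dots,m$ that contain a type from $J\subseteq\mathcal N$ have mass
$$f_\ell(J)=\sum_{h=\ell}^m\binom mh\pi_1^h\Big\{Q^{m-h}-\mathbf 1\{1\notin J\}(Q-q_J)^{m-h}\Big\},\qquad 1\le\ell\le m .$$
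Define
$$e_\ell(y)=\max_{J\subseteq\mathcal N}\Big\{m\sum_{j\in J}\pi_jy_j-f_\ell(J)\Big\},\qquad C(y)=m\beta^{-m}\sum_j\pi_jy_j+\sum_{\ell=2}^m(\beta^{1-\ell}-\beta^{-\ell})\,e_\ell(y),$$
with $C(y)=+\infty$ if $e_1(y)>0$. Treat
$$U_j=\sum_{h>j}d_hP_h,\qquad P_1=\frac1{\pi_1}\Big\{\frac{f_1(\mathcal N)}m-\sum_{j\ge2}q_jy_j\Big\}$$
as functions of $(x,y)$. Let $\mathcal X$ be the set of $(x,y)\ge0$ satisfying $P_1\ge\dots\ge P_n$, $B_1y_1=U_1$, $B_jy_j\le U_j$ for $j\ge2$, and
$$m\sum_{j\in J}q_jx_j\le Q^m-(Q-q_J)^m,\qquad J\subseteq\{2,\dots,n\}. \tag{2}$$

**Proposition 1 (Exact reduction).** *The least cost of a delivery of $y\ge0$ is $C(y)$. Moreover, $\mathcal R^*=\max_{\mathcal X}W$, where*
$$W(x,y)=\omega_1T_1+m\sum_{j\ge2}q_j(T_jx_j-U_j+B_jy_j)-B_1C(y).$$
*The optimal mechanisms are exactly those built from a maximizer as follows. Implement $x$ in tier 0, with perceived discounts $U_j-B_jy_j$. In the other tiers, use a cheapest delivery of $y$ and sell the remainder to top reports at price $T_1$. Adding the constraint $y_2=\dots=y_n=0$ gives the value $\mathcal R^0$.*

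### 4.2. The Exact Threshold for a Lottery

The test uses one scalar $t\in[0,1]$, the marginal cost of top-type rent relative to its cost under correct beliefs. Define the revenue curve
$$Y_r(t)=Q_rT_r-tq_1(T_1-T_r),\qquad r\in\mathcal N .$$
For $j\ge2$, let $\bar b_j(t)$ be the slope on $[Q_{j-1},Q_j]$ of the least concave majorant of the points $(Q_r,Y_r(t))$. Put
$$V(t)=\sum_{j\ge2}\omega_j[\bar b_j(t)]_+,\qquad K(t)=B_1\sum_{h=1}^m\binom mh q_1^hQ^{m-h}[t\beta^{h-1}-1]_+ .$$
Let $\tau$ be the largest minimizer of $V+K$ on $[0,1]$. Define
$$\sigma(t)=\Big[\max_{r\ge2}\frac{Y_r(t)}{Q_r}\Big]_+,\qquad k(t)=B_1\max\{t/\beta,\ \beta^{1-m}\}.$$
Finally, for $r\ge3$ and $k\ge0$, set
$$\Gamma_r(t,k)=Y_r(t)-[Y_2(t)]_++q_2\Big(1-\frac{B_r}{B_2}\Big)\{\sigma(t)+\varsigma-k\}+[\varsigma-k]_+\sum_{j=3}^{r-1}q_j\Big(1-\frac{B_r}{B_j}\Big),$$
$$\Delta(t,k)=\min\Big\{\sigma(t)+\varsigma-k,\ \max_{r\ge3}\Gamma_r(t,k)\Big\}.$$

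**Theorem 1 (A single transition).** *Fix any $m\ge2$, $n\ge3$, values, probabilities, and cap, and let beliefs be shared-top.*

*(i) $\mathcal R^0=\omega_1T_1+V(\tau)+K(\tau)$.*

*(ii) $\mathcal R^*>\mathcal R^0$ if and only if $\Delta(\tau,k(\tau))>0$.*

*(iii) There is $\beta^*\in(1,\infty)$ such that this inequality holds exactly when $\beta>\beta^*$. For $\beta<\beta^*$, no optimal mechanism uses a lottery. For $\beta>\beta^*$, every optimal mechanism uses one and earns strictly more than every reserve rule.*

A unit of lottery service costs $k(\tau)$, including any top-type rent it displaces. Its benefit, net of the extra rent it creates, is $\sigma(\tau)+\varsigma$. If $\max_{r\ge3}Y_r(\tau)\ge[Y_2(\tau)]_+$, the test reduces to
$$\sigma(\tau)+\varsigma>k(\tau). \tag{3}$$
Otherwise type 3 is excluded in the benchmark, and no ordinary type is owed rent. In that case $\Gamma_r$ measures the gain from admitting types $3,\dots,r$ and introducing lotteries at the same time.

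Both thresholds of Lu and Zhang are instances of (3) with $n=3$ and $\sigma=Y_2/q_2$. The value $\tau=\beta^{1-m}$ gives their condition $\beta>\beta_c$. The value $\tau=\beta^{-\ell}$, with $\ell\le m-2$, gives their condition $\zeta^{\rm ov}_\ell<1$.

### 4.3. All Optima and the Full Lottery

Let $e_1(y)=0$. For each $\ell$, choose a convex combination $\chi_\ell$ of the indicator vectors of sets attaining $e_\ell(y)$. Choose also $\xi\ge0$. A *price vector at $y$* is any vector of the form
$$\kappa_j=B_1\Big\{\beta^{-m}+\sum_{\ell=2}^m(\beta^{1-\ell}-\beta^{-\ell})\chi_{\ell j}\Big\}+\xi\chi_{1j}. \tag{4}$$
Given $\kappa$ and multipliers $\nu_1,\dots,\nu_{n-1}\ge0$, put $\nu_n=0$ and $\theta_1=\kappa_1/B_1$. For $j=2,\dots,n$, compute
$$\psi_j=T_j-\frac{d_j\sum_{i<j}\pi_i\theta_i+\nu_{j-1}-\nu_j}{q_j},\qquad a_j=\psi_j+\varsigma-\kappa_j-\frac{\nu_1}{\pi_1},\qquad \theta_j=1-\frac{[a_j]_+}{B_j}. \tag{5}$$

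**Theorem 2 (All optima).** *A point $(x,y)\in\mathcal X$ with $e_1(y)=0$ maximizes $W$ if and only if there are a price vector at $y$ and multipliers $\nu\ge0$, with $\nu_j(P_j-P_{j+1})=0$ for all $j$, such that:*

*(a) $x$ maximizes $\sum_{j\ge2}q_j\psi_jx_j$ over nonnegative solutions of (2), so tier 0 is allocated by highest nonnegative score;*

*(b) for $j\ge2$, $y_j=U_j/B_j$ if $a_j>0$, and $y_j=0$ if $a_j<0$.*

*Any $(\kappa,\nu)$ that certifies one maximizer satisfies (a) and (b) at every maximizer.*

An intermediate lottery requires $a_j=0$. The multiplier $\nu_1$ covers economies in which lotteries grow until type 2 is tempted to report the top value.

The *full lottery* allocates efficiently in tier 0 and pays all ordinary rent by lottery:
$$x^e_j=\frac{\omega_j}{mq_j}\quad(j\ge2),\qquad y_j^e=\sum_{h>j}\frac{d_h}{B_{h-1}}x_h^e\quad(j\in\mathcal N).$$

**Corollary 1 (The full lottery).** *In (i) and (ii), suppose that $e_1(y^e)=0$ and that $P_1>P_2$ at $(x^e,y^e)$.*

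*(i) The full lottery earns $S-B_1C(y^e)$. It is optimal if and only if, for some price vector at $y^e$, the scores*
$$\psi_j=T_j-\frac{d_j}{q_jB_{j-1}}\sum_{i<j}\pi_i\kappa_i$$
*satisfy $\psi_2\ge\dots\ge\psi_n\ge0$ and $\psi_j+\varsigma\ge\kappa_j$ for $2\le j<n$. If these inequalities are strict, it is the unique maximizer of $W$.*

*(ii) Suppose also that $(\beta q_1)^{m-1}>my_1^e$. Then an ordinary report $T_j$ wins against $m-1$ top reports with probability $y_j^e/(\beta q_1)^{m-1}$, and no other lottery is used. The scores are*
$$\psi_j=T_j-\beta^{1-m}\,\frac{B_1}{B_{j-1}}\cdot\frac{d_j\sum_{i<j}q_i}{q_j}.$$
*Revenue is $\omega_1T_1+\sum_{j\ge2}\omega_j\psi_j$. It is optimal if and only if $\psi_2\ge\dots\ge\psi_n\ge0$ and $\psi_{n-1}+\varsigma\ge B_1\beta^{1-m}$.*

*(iii) Fix any values, probabilities, and cap. For each $m$, the full lottery uniquely maximizes $W$ for all sufficiently large $\beta$. For each $\beta>1$, it does so for all sufficiently large $m$.*

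The scores in (ii) are the usual discrete virtual values with the rent term multiplied by $\beta^{1-m}B_1/B_{j-1}$. At $n=3$, part (ii) gives the lottery of Lu and Zhang's Theorem 2(ii).

**Proposition 2 (The value of lotteries).** *Fix $m\ge2$, $n\ge4$, and $\varsigma\ge0$. Over all values, probabilities, and shared-top strengths,*
$$\sup\ \mathcal R^*/\mathcal R^0=n-2+1/m .$$

## 5. Computation under Other Common Beliefs

Now let $\pi$ be any positive weight vector. The input consists of rational $T,q,\pi,\varsigma$, with $m$ in unary. Let $D$ be the number of distinct ratios $q_j/\pi_j$. Overweighting any one value, or any set of values by a common factor, gives $D\le2$.

**Theorem 3 (Computation).**

*(i) $\mathcal R^*$ and an optimal mechanism can be computed in time polynomial in the input size and $m^D$.*

*(ii) For every rational $\epsilon\in(0,1)$, a mechanism with revenue at least $(1-\epsilon)\mathcal R^*$ can be computed in time polynomial in the input size and $1/\epsilon$. It satisfies truthfulness, statewise participation, and the cap exactly.*

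*(iii) With $D$ unrestricted, computing $\mathcal R^*$ is #P-hard under Turing reductions, even for $\varsigma=0$.*

The mechanisms in (i) and (ii) first compute the profile's unit cost, rounded in case (ii). That number selects a distribution over at most $n+1$ priority lists and a price for each winning type.

## 6. A Numerical Case

Return to $m=2$, $T=(30,24,18,12)$, $q_j=1/4$, and $\varsigma=0$. On $[0,1]$,
$$16V(t)=156-48t,\qquad 16K(t)=30[t\beta-1]_+ .$$
Hence $\tau=1$ for $\beta\le8/5$, and $\tau=1/\beta$ otherwise. Test (3) reads $24-6\tau>30/\beta$, so $\beta^*=8/5$. The two three-value threshold formulas, applied to the top two values, would give $3/2$ and $5/3$. The transition occurs at neither, because it coincides with a capacity boundary.

Table 2 gives an optimum at every strength. Tier 0 serves the highest report subject to the listed reserve. Theorem 2 certifies each row with $\nu=0$, $\kappa_1=30t/\beta$, and $\kappa_j=30/\beta$ for $j\ge2$. For comparison, $16\mathcal R^0=366-48/\beta$ when $\beta\ge8/5$.

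**Table 2. The optimal auction along the belief path**

| $\beta$ | Reserve | $(y_2,y_3)$ | $t$ | $16\,\mathcal R^*$ |
|---|---|---|---|---|
| $(1,\ 8/5]$ | 18 | $(0,0)$ | $1$ | $288+30\beta$ |
| $[8/5,\ 5/3]$ | 18 | $(5\beta/8-1,\ 0)$ | $4-5/\beta$ | $120\beta-6+240/\beta$ |
| $[5/3,\ 7/4]$ | 18 | $(3/32,\ 0)$ | $1$ | $301.5+30\beta-22.5/\beta$ |
| $[7/4,\ 5/2]$ | 18 | $(3/32,\ 0)$ | $1/\beta$ | $384-75/\beta$ |
| $[5/2,\ \infty)$ | 12 | $(13/96,\ 1/24)$ | $1/\beta$ | $396-105/\beta$ |

## 7. Conclusion

Under shared-top beliefs, lotteries against top reports become optimal at a single belief strength, for every finite distribution with at least three values. One recursion characterizes all optima, and it yields a closed form when beliefs are strong or buyers are numerous. Between the threshold and the full-lottery regime, we give an exact characterization and a polynomial algorithm, but no single formula.

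The threshold theorem is specific to shared-top beliefs. The computational results cover every common belief with i.i.d. rivals. We have not treated type-dependent beliefs or guarantees against untruthful equilibria.

## Appendix. Technical Proofs

We use three facts throughout.

*Flows.* Give each profile $s$ in some set the capacity $\pi(s)$, available only to the types present in $s$. Let $f(J)$ be the mass of those profiles that contain a type from $J$. By max-flow min-cut, the largest total service within demands $Z_j\ge0$ is
$$\sum_jZ_j-\max_J\Big\{\sum_{j\in J}Z_j-f(J)\Big\}. \tag{A1}$$
In particular, $x\ge0$ can be implemented in tier 0 exactly when (2) holds.

*Tight sets.* Suppose $x$ satisfies (2), with equality at $J$. Then
$$x_j>x_r\quad\text{for all } j\in J \text{ and all ordinary } r\notin J. \tag{A2}$$
Indeed, $\phi(u)=Q^m-(Q-u)^m$ is strictly concave on $[0,Q]$. The constraints for $J\setminus\{j\}$ and $J\cup\{r\}$ give $mx_j>\phi'(q_J)>mx_r$.

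*First-order condition.* The function $C$ is polyhedral and convex on $\mathbb R^n$. By the polyhedral sum rule (Rockafellar 1970, Theorem 23.8), the subgradients of $B_1C$ at $y$ are exactly the vectors $(m\pi_j\kappa_j)_j$ with $\kappa$ as in (4). The term $\xi\chi_1$ is the normal cone of $\{e_1\le0\}$. The same rule shows that a point with $W>-\infty$ maximizes $W$ on a polyhedron if and only if, for some price vector at that point, it maximizes there the linear function
$$L^\kappa(x,y)=\sum_{j\ge2}q_j(T_jx_j-U_j+B_jy_j)-\sum_{j}\pi_j\kappa_jy_j. \tag{A3}$$

### Proof of Lemma 1

Unallocated mass at a profile with a top report can be sold to that report at price $T_1$. This preserves (1) and raises revenue.

Suppose some ordinary type has paid service outside tier 0. Let $j$ be the largest such index, with paid service in tier $h\ge1$. Let $r\ge j$ be the largest index with $P_r=P_j$. Then $P_r>P_{r+1}$.

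If $r=j$, transfer a small mass of this paid service to a top report at the same profile, as paid service. Monotonicity survives, rents are unchanged, and the floors weakly fall. Revenue rises, a contradiction.

Let $r>j$, and let $x_i$ denote type $i$'s perceived service in tier 0. Type $j$ has no free service in tier 0. Otherwise we could make mass $\epsilon$ of it paid and make mass $\epsilon$ of her tier-$h$ paid service free, gaining $B_j(1-\beta^{-h})\epsilon$.

Write $A_i=P_i-U_i/B_i$ for perceived paid service. Binding floors give $U_j=U_r+(T_j-T_r)P_r$, so $B_jA_j=B_rA_r$. Since $A_j>0$, and since $r$ has paid service only in tier 0,
$$x_j<A_j<A_r\le x_r .$$
By (A2), every constraint in (2) that contains $j$ but not $r$ is slack. We can therefore move a small mass $\epsilon$ of tier-0 paid service from $r$ to $j$, keeping each type's free mass fixed. At the same time, move mass $\epsilon$ of type $j$'s tier-$h$ paid service to the top type.

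Now $P_j$ is unchanged, $P_r$ falls slightly, and $P_1$ rises. Rents are unchanged, so (1) holds. Revenue rises by $\epsilon\{T_j-T_r+\beta^{-h}(T_1-T_j)\}>0$, a contradiction. ∎

### Proof of Proposition 1

*Step 1 (delivery cost).* By (A1), a delivery exists exactly when $e_1(y)=0$, and every delivery places mass at least $e_\ell(y)$ in the tiers below $\ell$. If it places mass $M_h$ in tier $h$, its cost is
$$\sum_h\beta^{-h}M_h=\beta^{-m}\sum_hM_h+\sum_{\ell=2}^m(\beta^{1-\ell}-\beta^{-\ell})\sum_{h<\ell}M_h\ \ge\ C(y).$$
For attainment, route flow from types through profiles to a sink. Open the tiers in the order $m,m-1,\dots,1$, augmenting to a maximum flow after each opening. A simple augmenting path never reduces flow on an arc into the sink. The final flow therefore attains all the bounds $e_\ell(y)$ simultaneously.

*Step 2 (upper bound).* By Lemma 1 and (1), an optimal mechanism defines a point of $\mathcal X$. At a profile with a top report, it earns $T_1-B_1\sum_jg_j(s)$. In tier 0, type $j$ receives perceived rent $U_j-B_jy_j\ge0$ at unit cost one. Revenue is thus at most $W(x,y)$, with equality exactly when the delivery is cheapest.

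*Step 3 (construction).* Let $(x,y)\in\mathcal X$ with $e_1(y)=0$. Monotonicity gives $U_j\le(T_j-T_n)P_j\le B_jP_j$. Hence $0\le U_j-B_jy_j\le B_jx_j$ for $j\ge2$, so the tier-0 discounts respect the cap. The stated construction satisfies (1) with binding floors and earns $W(x,y)$.

Without lotteries, only the first paragraph of the proof of Lemma 1 is needed, and Steps 2 and 3 apply unchanged. ∎

### Proof of Theorem 1

Let $\mathcal X'$ be $\mathcal X$ without the constraint $P_1\ge P_2$. Put $\eta_r=P_r-P_{r+1}\ge0$ for $r\ge2$, so that $U_j=\sum_{r>j}\eta_r(T_j-T_r)$. Define
$$L_{t,k}=\sum_{j\ge2}q_j\{T_jx_j-U_j+(B_j-k)y_j\}-tq_1U_1=\sum_{r\ge2}\eta_rY_r(t)+(\varsigma-k)\sum_{j\ge2}q_jy_j .$$
The set $\mathcal X'$ and the functions $L_{t,k}$, $V$, and $\Delta$ do not depend on $\beta$. The function $\Delta$ is continuous and nonincreasing in both arguments. To see this, note that $Y_r-[Y_2]_+=\min\{Y_r,Y_r-Y_2\}$, and both terms decrease in $t$ for $r\ge3$.

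Steps 1–3 prove that
$$\max_{\mathcal X'}mL_{t,k}\le V(t)\iff\Delta(t,k)\le0. \tag{A4}$$
We suppress $t$ in those steps.

*Step 1 (ironing).* Replacing $Y_r$ by its majorant gives $\sum_r\eta_rY_r\le\sum_{j\ge2}q_j\bar b_jP_j$. The $\bar b_j$ are nonincreasing and $\sigma=[\bar b_2]_+$. At each tier-0 profile, the highest value has the largest $[\bar b_j]_+$, so $m\sum_jq_j[\bar b_j]_+x_j\le V$. Therefore
$$mL_{t,k}\le V+m(\sigma+\varsigma-k)\sum_{j\ge2}q_jy_j\quad\text{on }\mathcal X'. \tag{A5}$$
Let $x^t$ split the object equally among the buyers with the highest $\bar b_j$, whenever that number is nonnegative. It is monotone, and $x^t_r>x^t_{r+1}$ only where $Y_r$ meets its majorant. Hence $x^t$ attains $V$, which is the maximum of $mL_{t,k}$ without lotteries.

If $\sigma+\varsigma\le k$, both sides of (A4) hold by (A5). In Steps 2 and 3, assume $\sigma+\varsigma>k$.

*Step 2 (type 3 is served).* Suppose $Y_r\ge[Y_2]_+$ for some $r\ge3$. Then $\Gamma_r>0$, so $\Delta>0$. The curve $Y$ attains its maximum at an index of at least 3. Thus $\bar b_3\ge0$, $x^t_3>0$, and $U_2>0$ at $x^t$.

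Let $r'$ be the last index with $\bar b_{r'}=\bar b_2$, so that $Y_{r'}=\sigma Q_{r'}$. Starting from $x^t$, set $y_2=\epsilon/q_2$ and raise each of $P_2,\dots,P_{r'}$ by $\epsilon/Q_{r'}$. Define $x_j=P_j-y_j$ and $y_1=U_1/B_1$.

The sum $\sum_{j=2}^{r'}q_jx_j$ is unchanged. Since $x^t$ is constant on $\{2,\dots,r'\}$, (A2) shows that each tight set contains all of this block or none of it. The new point therefore lies in $\mathcal X'$ for small $\epsilon>0$. It raises $L_{t,k}$ by $\epsilon(\sigma+\varsigma-k)>0$. Both sides of (A4) fail.

*Step 3 (type 3 is excluded).* Suppose $Y_r<[Y_2]_+$ for all $r\ge3$. Then $q_2\sigma=[Y_2]_+$ and $V=\omega_2\sigma$. Constraint (2) gives $mq_2x_2\le\omega_2$. Using $x_2=\sum_{r\ge2}\eta_r-y_2$, we obtain
$$L_{t,k}-\frac Vm\le L_{t,k}-q_2\sigma x_2=\sum_{r\ge2}\eta_r(Y_r-[Y_2]_+)+q_2(\sigma+\varsigma-k)y_2+(\varsigma-k)\sum_{j\ge3}q_jy_j .$$
Since $0\le y_j\le\sum_{r>j}\eta_r(1-B_r/B_j)$, the right side is at most $\sum_{r\ge3}\eta_r\Gamma_r$. If every $\Gamma_r\le0$, both sides of (A4) hold.

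Suppose instead that some $\Gamma_r>0$. Choose the following point:

- Set $P_j=\epsilon$ for $3\le j\le r$ and $P_j=0$ for $j>r$.
- Set $y_j=U_j/B_j$ for $j\le2$ and $y_j=\mathbf 1\{\varsigma>k\}U_j/B_j$ for $j\ge3$.
- Set $x_2=\omega_2/(mq_2)$ if $\sigma>0$, and $P_2=\epsilon$ if $\sigma=0$.

At $\epsilon=0$, no nonempty constraint in (2) is tight except $\{2\}$ when $\sigma>0$, and that constraint does not vary with $\epsilon$. The point thus lies in $\mathcal X'$ for small $\epsilon$. It makes every inequality above an equality, so $L_{t,k}-V/m=\epsilon\Gamma_r>0$. This completes the proof of (A4).

*Step 4 (a revenue bound).* Fix $t\in[0,1]$, and put $\theta=t/\beta$ and $\theta'=\max\{\theta,\beta^{1-m}\}$. Tier $h$ has mass $\mu_h=\binom mh\pi_1^hQ^{m-h}$. Suppose a delivery assigns mass $M_h$ to top reports and $M_h'$ to ordinary reports in that tier. Then $M_h+M_h'\le\mu_h$ and $M_m'=0$, so
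$$(\theta-\beta^{-h})M_h+(\theta'-\beta^{-h})M'_h\le\mu_h[\theta-\beta^{-h}]_+ .$$
Multiply by $B_1$ and sum over $h$ for a cheapest delivery. The right side sums to $K(t)$, which gives
$$W\le\omega_1T_1+K(t)+mL_{t,k(t)}\quad\text{on }\mathcal X. \tag{A6}$$
By Step 1, $\mathcal R^0\le\omega_1T_1+V(t)+K(t)$ for every $t\in[0,1]$.

*Step 5 (prices without a lottery).* Let $(x^\circ,y^\circ)$ attain $\mathcal R^0$. At this point $P_1>Q^{m-1}\ge x_2^\circ$, so the constraint $P_1\ge P_2$ is slack. Also $y_1^\circ<Q^{m-1}$, while $f_1(J)\ge m\pi_1Q^{m-1}$ when $1\in J$. For $\ell<m$, a nonempty set omitting 1 has $f_\ell(J)>0$ and zero demand, so it does not attain $e_\ell(y^\circ)$. In particular, only $\varnothing$ attains $e_1(y^\circ)$.

Let $\kappa$ be any price vector at $y^\circ$, and put $t=\beta\kappa_1/B_1\in[0,1]$. We make two claims.

First, $\kappa_j\le k(t)$ for $j\ge2$. The preceding paragraph gives $\chi_{\ell j}\le\chi_{\ell1}$ for $\ell<m$. If $\chi_{m1}=1$, then $\kappa_j\le\kappa_1\le k(t)$. If $\chi_{m1}<1$, a set omitting 1 attains $e_m(y^\circ)$, so $m\pi_1y_1^\circ\le f_m(\mathcal N)<f_\ell(\mathcal N)$ for $\ell<m$. Then $\chi_\ell=0$ for $\ell<m$, and $\kappa_j\le B_1\beta^{1-m}\le k(t)$.

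Second, (A6) is an equality at $(x^\circ,y^\circ)$. The number $\theta=\kappa_1/B_1$ is a subgradient of the cost of delivering top mass alone. The cheapest such delivery therefore fills every tier with $\beta^{-h}<\theta$ and uses no tier with $\beta^{-h}>\theta$.

*Step 6 (parts (i) and (ii)).* Apply the first-order condition to the program without lotteries. It gives a price vector at which $(x^\circ,y^\circ)$ maximizes $L^\kappa$. Without lotteries $L^\kappa=L_{t,k(t)}$, and the slack constraint $P_1\ge P_2$ can be dropped. Steps 1 and 5 then give $\mathcal R^0=\omega_1T_1+V(t)+K(t)$. By Step 4, this $t$ minimizes $V+K$, which proves (i).

If $\Delta(\tau,k(\tau))\le0$, then (A4) and (A6) give $\mathcal R^*\le\mathcal R^0$.

Conversely, suppose $\mathcal R^*=\mathcal R^0$. The first-order condition now gives a price vector at which $(x^\circ,y^\circ)$ maximizes $L^\kappa$ on $\mathcal X$, and hence on $\mathcal X'$. As above, the maximum is $V(t)/m$ and $t$ minimizes $V+K$, so $t\le\tau$. Step 5 gives $L_{t,k(t)}\le L^\kappa\le V(t)/m$ on $\mathcal X'$. By (A4) and monotonicity,
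$$\Delta(\tau,k(\tau))\le\Delta(t,k(t))\le0 .$$

*Step 7 (part (iii)).* Write $\tau_\beta$ for $\tau$ and $k_\beta$ for $k(\tau)$. For $t'>t$, the increment $K(t')-K(t)$ is nondecreasing in $\beta$. Thus $\tau_\beta$ is nonincreasing, $k_\beta$ is strictly decreasing, and $\Delta(\tau_\beta,k_\beta)$ is nondecreasing.

The last function is also left-continuous. Indeed, a left limit of $\tau_\beta$ is a minimizer by continuity and is at least the largest minimizer, so the two agree.

For $\beta$ near one, $k_\beta\ge B_1\beta^{1-m}\ge B_2\ge\sigma+\varsigma$, so $\Delta\le0$. As $\beta\to\infty$, $K(t)\to\infty$ for each $t>0$, so $\tau_\beta\to0$ and $k_\beta\to0$. Moreover $\Delta(0,0)>0$, since $\sigma(0)=T_2$ and $\Gamma_3(0,0)=q_3T_3$. This gives $\beta^*\in(1,\infty)$. Part (ii) gives the claims for $\beta>\beta^*$.

Finally, let $\beta<\beta'<\beta^*$. Then $\Delta(\tau_\beta,k_{\beta'})\le\Delta(\tau_{\beta'},k_{\beta'})\le0$. At strength $\beta$, (A4) and (A6) yield
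$$W\le\mathcal R^0-m(k_\beta-k_{\beta'})\sum_{j\ge2}q_jy_j .$$
Every maximizer therefore has $y_2=\dots=y_n=0$. ∎

### Proof of Theorem 2

By the first-order condition, it suffices to characterize the maximizers of $L^\kappa$ on $\mathcal X$. Substitute $y_1=U_1/B_1$. Attach $\nu_j\ge0$ to $P_j\ge P_{j+1}$ and $q_j\lambda_j\ge0$ to $B_jy_j\le U_j$. Put $\theta_j=1-\lambda_j$ for $j\ge2$. Up to a constant, the Lagrangian is
$$\sum_{j\ge2}q_j\psi_jx_j+\sum_{j\ge2}q_j(a_j-B_j\lambda_j)y_j,$$
with $\psi_j$ and $a_j$ given by the first two formulas in (5). By LP duality, optimality is equivalent to the existence of multipliers satisfying (a), complementary slackness for $\nu$, and
$$B_j\lambda_j\ge[a_j]_+,\qquad (B_j\lambda_j-a_j)y_j=0,\qquad \lambda_j(U_j-B_jy_j)=0. \tag{A7}$$
Under (b), the choice $B_j\lambda_j=[a_j]_+$ satisfies (A7). This proves sufficiency.

For necessity, let $j_0$ be the first ordinary index with $U_{j_0}=0$. For $2\le j<j_0$, either $y_j>0$ or $B_jy_j<U_j$, so (A7) forces $B_j\lambda_j=[a_j]_+$. For $j=j_0,\dots,n$ in turn, lower $\lambda_j$ to $[a_j]_+/B_j$. This can only lower $\psi_h$ and $a_h$ for $h>j$. These types have $x_h=y_h=0$, so (a) and (A7) persist. The multipliers now obey (5), and (A7) gives (b).

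Given a certificate, the subgradient inequality and the Lagrangian bound $W$ on all of $\mathcal X$ by $\mathcal R^*$. Every maximizer attains this bound, so it satisfies (a) and (A7), and hence (b). ∎

### Proof of Corollary 1

(i) The definition of $y^e$ gives $B_jy_j^e-B_{j+1}y^e_{j+1}=d_{j+1}P_{j+1}$. Thus $B_jy_j^e=U_j$ for all $j$, and $W=S-B_1C(y^e)$. Since $x^e$ is strictly decreasing and $y^e$ is nonincreasing, $P_2>\dots>P_n$. Together with $P_1>P_2$, this forces $\nu=0$.

Let $\Theta_j=\sum_{i\le j}\pi_i\theta_i$. If $a_j\ge0$, then (5) gives $B_j\theta_j=\kappa_j+d_j\Theta_{j-1}/q_j$. Equivalently,
$$B_j\Theta_j=B_{j-1}\Theta_{j-1}+\pi_j\kappa_j .$$
By induction, $\psi_j$ has the displayed form whenever $a_2,\dots,a_{j-1}\ge0$. Since $y_j^e>0$ for $j<n$, condition (b) says exactly that $a_2,\dots,a_{n-1}\ge0$. Every profile has positive mass, so (a) holds at $x^e$ exactly when the scores are ordered and nonnegative. Under strict inequalities, (a) and (b) determine $(x,y)$, which gives uniqueness.

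(ii) The all-top profile has mass $\pi_1^m>m\pi_1y_1^e$. The profiles with one report $T_j$ and $m-1$ top reports have mass $mq_j\pi_1^{m-1}>mq_jy_j^e$. Each type thus fits strictly within its own cheapest profiles.

For $\ell<m$, only $\varnothing$ attains $e_\ell$. The sets attaining $e_m$ omit 1 and contain $2,\dots,n-1$. Hence $\kappa_1=B_1\beta^{-m}$ and $\kappa_j=B_1\beta^{1-m}$ for $2\le j<n$. Part (i) gives the scores and the criterion. The revenue formula follows from $C(y^e)=m\beta^{1-m}\sum_jq_jy_j^e$ by exchanging sums.

(iii) The point $(x^e,y^e)$ does not depend on $\beta$. As $\beta\to\infty$, the capacity condition in (ii) eventually holds and implies $e_1(y^e)=0$. Also $P_1\to\infty$ and $\psi_j\to T_j$. All the required inequalities eventually hold strictly.

Now fix $\beta>1$. Choose $\ell$ so large that every $\kappa\in[0,B_1\beta^{-\ell}]^n$ satisfies the inequalities in (i) strictly. This choice does not depend on $m$. As $m\to\infty$, $mx_j^e$ and $my_j^e$ are $O(Q^m)$. For nonempty $J$ and $m>\ell$,
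$$f_\ell(J)\ge\binom m\ell\pi_1^\ell\,Q^{m-\ell-1}\min_jq_j .$$
Hence $e_1=\dots=e_\ell=0$ for large $m$. Taking $\chi_1=\dots=\chi_\ell=0$ gives a price vector in the chosen box. Finally, $m\pi_1P_1=(\pi_1+Q)^m-O(Q^m)$ and $mP_2=O(Q^m)$, so eventually $P_1>P_2$. ∎

### Proof of Proposition 2

*Step 1 (upper bound).* Let $(x,y)$ maximize $W$. Keep $x_2$, remove all other ordinary service, and lower $y_1$ to $d_2x_2/B_1$. The new point is feasible and uses no lottery. Since $C$ is nondecreasing,
$$\mathcal R^*\le\mathcal R^0+\sum_{j\ge3}T_j\,mq_jx_j .$$
The number $mq_jx_j$ is the probability that type $j$ wins in tier 0. A second-price auction with reserve $T_j$ shows that each summand is at most $\mathcal R^0$.

The last two summands together are at most $E=T_{n-1}(1-q_n^m)+T_nq_n^m$. Consider efficient allocation with the rent floors imposed separately at each rival profile. This mechanism is truthful under any belief, has nonnegative payments, and uses no lottery. Its price is:

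- $T_n$ if all values equal $T_n$;
- $T_{n-1}-d_n/m$ if exactly one value exceeds $T_n$;
- at least $T_{n-1}$ otherwise.

Therefore
$$E\le\mathcal R^0+(1-q_n)q_n^{m-1}d_n\le\mathcal R^0+\frac{T_{n-1}(1-q_n^m)}m\le\Big(1+\frac1m\Big)\mathcal R^0 .$$
Adding the $n-4$ other summands gives $\mathcal R^*\le(n-2+1/m)\mathcal R^0$.

*Step 2 (tightness).* Let $q_j=\epsilon^{n-j}$ for $j<n$, with the remaining probability on type $n$. Let $T_j=\epsilon^{j-n}$ for $j\ge2$, and $T_1=2T_2$. As $\epsilon\to0$, we have $S\to m(n-2)+1$ and $\omega_1T_1\to0$.

Since $Y_r(0)\le1/(1-\epsilon)$ and $\sum_r\eta_r=x_2\le1$ without lotteries, $V(0)\le m/(1-\epsilon)$. Theorem 1(i) gives $\mathcal R^0\le\omega_1T_1+m/(1-\epsilon)$ at every $\beta$. For fixed $\epsilon$, Corollary 1 gives $\mathcal R^*\to S$ as $\beta\to\infty$. Letting $\epsilon\to0$ proves tightness. ∎

### Proof of Theorem 3

*Step 1 (an exact algorithm).* Let $\mathcal W$ be the set of unit costs, so $|\mathcal W|\le(m+1)^D$. For $v\in\mathcal W$, let $F_v(J)$ be the mass of profiles with unit cost $v$ that contain a type from $J$. This coverage function is monotone and submodular.

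To evaluate it, subtract the mass of profiles avoiding $J$ from the total mass at $v$. Both masses are computed by dynamic programming over buyers, with the partial product of ratios as the state. Each stage has at most $|\mathcal W|$ states, since multiplication by a fixed power of one ratio maps partial products injectively into $\mathcal W$.

Let $Z_{jv}$ and $G_{jv}$ be the total and free service masses of type $j$ at unit cost $v$. By (A1), they are attainable exactly when
$$0\le G_{jv}\le Z_{jv},\qquad\sum_{j\in J}Z_{jv}\le F_v(J)\quad\text{for all }J .$$
Revenue is $\sum_{j,v}v(T_jZ_{jv}-B_jG_{jv})$. Conditions (1), with binding floors, are linear in these variables.

We use three results from Grötschel et al. (1988, Chapters 6 and 10). Submodular functions can be minimized in oracle-polynomial time. Polynomial separation yields exact polynomial optimization over a rational polytope with polynomially bounded inequalities. It also yields a decomposition of any rational point of such a polytope in $\mathbb R^n$ into at most $n+1$ vertices. These results solve the program and decompose each $Z_{\cdot v}$.

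Every vertex of the polymatroid of $F_v$ is the greedy vector of an ordered sublist of types (Edmonds 1970). It is implemented by serving the first listed type present. The list can be recovered by extending a tight set one element at a time within the vertex's support. An extension always exists, because the vertex has a full tight chain on its support and unions of tight sets are tight. Charge a winner of type $j$ the price $T_j-B_jG_{jv}/Z_{jv}$. The running time is polynomial in the input size and $|\mathcal W|$, which proves (i).

*Step 2 (approximation).* Put $\delta=\epsilon/(2n)$. Round each ratio $q_j/\pi_j$ down to an integer power of $1+\delta/(2m)$, and let $\hat w(s)$ be the product of the rounded ratios. Then $\hat w\le w\le(1+\delta)\hat w$. The number and bit length of the values of $\hat w$ are polynomial in the input size and $1/\epsilon$.

Apply Step 1 with $\hat w$ in the objective and $\pi$ unchanged. The constraints on mechanisms do not involve $q$, so the output satisfies them exactly.

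For any mechanism, let $r(s)$ be its total payment, $R$ its revenue, and $\hat R=\sum_s\pi(s)\hat w(s)r(s)$. Participation gives $\sum_s\pi\hat w[r]_+\le S$, so $\hat R\ge R-\delta S$. The output has $\hat R\ge0$, so it also has $\sum_s\pi\hat w[-r]_+\le S$, and hence $R\ge\hat R-\delta S$. Its revenue is thus at least $\mathcal R^*-2\delta S$. Second-price auctions with reserves give $\omega_jT_j\le\mathcal R^*$ for each $j$, so $S\le n\mathcal R^*$. This proves (ii).

*Step 3 (the hard instances).* Counting the subsets of positive integers $c_1,\dots,c_N$ that sum to a positive target $c_0$ is #P-complete. Given an instance, set
$$m=N+1,\qquad n=2N+3,\qquad M=1+m\sum_{i=0}^Nc_i,\qquad A^*=c_0+\sum_{i=1}^NM^i .$$
Give the types integer codes $\alpha_j$. Types 1 and 2 have code 0. Types $3,\dots,n-1$ have the codes $M^i$ and $M^i+c_i$ for $1\le i\le N$. Type $n$ has code $A^*+1$.

Let $q_n=9/10$ and $q_j=u=1/\{10(n-1)\}$ for $j<n$. Put $\gamma=(2m\max_j\alpha_j)^{-2}$ and $\pi_j=q_j/(1+\gamma\alpha_j)$. With $A(s)=\sum_i\alpha_{s_i}$, the inequality $e^x\le1+x+x^2$ on $[0,1]$ gives
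$$1+\gamma A(s)\le w(s)\le1+\gamma\{A(s)+1/4\}\le2. \tag{A8}$$
Finally, set $\varsigma=0$, $T_1=1$, $T_j=u/(2j)$ for $j\ge3$, and $T_2=1-d$. The parameter $d\in(0,1/4]$ will vary across queries.

*Step 4 (their optimal revenue).* Removing all service to types $3,\dots,n$ loses at most $2mT_3P_3=muP_3/3$ in payments. It lowers the top floor by at least $P_3/2$, which saves at least $muP_3/2$. Every optimum therefore has $P_3=0$, $U_2=0$, and $U_1=dP_2$.

A top report then wins whenever one is present, since reassigning unallocated or type-2 mass to it preserves (1) and raises revenue. Hence $P_1>(\sum_{j\ge2}\pi_j)^{m-1}\ge P_2$, however type 2 is served elsewhere. An extra unit of type-2 mass earns at least $3/4$. Since $\pi_1=\pi_2$, it requires free top mass $d$, which costs at most $1/2$. So type 2 wins whenever it is the highest type present.

Let $H$ be the mass of the profiles whose highest value is $T_2$. Let $\phi(v)$ be the least cost of delivering free mass $v$ to top reports. We have shown that
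$$\mathcal R^*=\omega_1+(1-d)\omega_2-\phi(dH).$$
The numbers $\omega_1$, $\omega_2$, and $H$ are differences of $m$th powers and are computable in polynomial time. An oracle for $\mathcal R^*$ thus evaluates $\phi$ at any rational point of $[0,H/4]$.

*Step 5 (recovering the count).* The function $\phi$ is convex and piecewise linear. Its slopes are the unit costs of profiles containing a top report, so it is 2-Lipschitz. For $a\in\{A^*-1,A^*\}$, let $E_a$ be the set of those profiles with $A(s)\le a$. By (A8), the concave function
$$v\mapsto\{1+\gamma(a+1/2)\}v-\phi(v)$$
has the unique maximizer $v_a=\pi(E_a)$, and $\phi(v_a)=q(E_a)$.

Profiles in $E_a$ omit type $n$, so $v_a\le mu\,10^{1-m}$. Also $H\ge mu\,\pi_n^{m-1}\ge mu(9/20)^{m-1}$. Hence $v_a<H/4$. Ternary search with polynomially many oracle calls locates $v_a$ within $u^m/10$, and so determines $q(E_a)$ within $u^m/5$.

A profile in $E_{A^*}\setminus E_{A^*-1}$ has a top report and $N$ other reports whose codes sum to $A^*$. No carries occur in base $M$. The profile therefore contains exactly one of the codes $M^i$ and $M^i+c_i$ for each $i$, and the selected $c_i$ sum to $c_0$. Each solution produces $m!$ such profiles, each of probability $u^m$. The number of solutions is
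$$\frac{q(E_{A^*})-q(E_{A^*-1})}{m!\,u^m},$$
and rounding the estimate to the nearest integer recovers it. This proves (iii). ∎
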